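\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Inertia laws and Descartes' rule of signs\\ for Hermitian matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Descartes' rule bounds the number of positive roots of a real polynomial by the
number $\alpha$ of sign changes in its coefficients. Cameron and Psarrakos
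conjectured that an $n\times n$ Hermitian matrix polynomial whose coefficients are
definite or zero has at most $n\alpha$ positive eigenvalues. We disprove this
conjecture, and we determine the true maximum up to absolute constant factors. For
degree at most $d$ and at most $\alpha$ sign changes, where $2\le\alpha\le d$, the
maximum has order $d\min\{1,\alpha/\log d\}$ if $n=2$, and order $nd$ if $n\ge3$.
In particular, for $n\ge3$, one negative definite coefficient among positive
definite ones can make a fixed proportion of all the eigenvalues real and positive.
We also show that if all the coefficients are positive definite except one, which
is invertible with a single negative eigenvalue, then there are at most $(n-1)d+2$
positive eigenvalues, and that this bound is attained for every $n\ge2$ and every
even $d\ge2$.
\end{abstract}

\section{Introduction}

Let
\begin{equation}\label{eq:P}
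P(z)=\sum_{k=0}^d A_kz^k,\qquad A_k=A_k^*\in\C^{n\times n},
\end{equation}
and suppose that $\det P\not\equiv0$. We write $n_+(P)$ for the number of positive
eigenvalues of $P$, that is, of zeros of $\det P$ in $(0,\infty)$, counted with
multiplicity. Trivially, $n_+(P)\le nd$. The inertia of a Hermitian matrix $A$ is
denoted by $(n_+(A),n_0(A),n_-(A))$. By Sylvester's law~\cite{HJ}, the inertias of
$A_0,\dots,A_d$ are a complete set of invariants for the independent congruences
$A_k\mapsto X_k^*A_kX_k$. This paper is about how far these invariants limit
$n_+(P)$. For $n=1$ the answer is classical.

\begin{theorem}[Descartes' rule of signs]\label{thm:descartes}
A nonzero real polynomial whose nonzero coefficients change sign $\alpha$ times has
at most $\alpha$ positive roots, counted with multiplicity.
\end{theorem}

The usual proof divides by a suitable power of $z$, differentiates, and applies
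Rolle's theorem. This does not carry over to matrices, since Rolle's theorem gives
information on $(\det P)'$ rather than on $\det(P')$.

Nakatsukasa and Noferini~\cite{NN} studied the question for pencils, $d=1$. They
bounded the number of positive eigenvalues from both sides in terms of the two
inertias, and showed that the bounds are close together when one coefficient is
nearly definite. In higher degree they obtained the lower bound
$n_+(P)\ge|n_+(A_0)-n_+(A_d)|$, for invertible $A_0$ and $A_d$, and noted that their
method does not seem to give upper bounds. Index theorems for Hermitian matrix
polynomials~\cite{KM} have the same limitation, because they count real eigenvalues
with signs.

The most favourable setting for an upper bound is the one in which every coefficient
has a sign. We say that $P\ne0$ \emph{has definite coefficients} if each $A_k$ is
positive definite, negative definite or zero. We then denote by $\alpha(P)$ the
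number of sign changes among the nonzero coefficients. Cameron and
Psarrakos~\cite{CP} conjectured that such polynomials satisfy
\begin{equation}\label{eq:conj}
n_+(P)\le n\,\alpha(P).
\end{equation}
They proved \eqref{eq:conj} for hyperbolic polynomials, for polynomials that are
diagonalizable by congruence, and for $d\le3$. To our knowledge, the general case
has remained open.

In this work we show that \eqref{eq:conj} is false, and we find what replaces it.
Let $Z(n,d,\alpha)$ be the maximum of $n_+(P)$ over all $n\times n$ polynomials with
definite coefficients, degree at most $d$, and $\alpha(P)\le\alpha$. We have
$Z(1,d,\alpha)=\alpha$ for $\alpha\le d$. Our main result, Theorem~\ref{thm:main},
states that for $2\le\alpha\le d$
\[
Z(2,d,\alpha)\asymp d\min\Big\{1,\frac{\alpha}{\log d}\Big\},
\qquad
Z(n,d,\alpha)\asymp nd\quad(n\ge3),
\]
where $\asymp$ means equality up to absolute constant factors. Thus, as soon as
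$n\ge2$ and $\alpha\ge2$, no bound in terms of $n$ and $\alpha$ alone exists. In size
two a weak rule of signs survives: it improves the order of the trivial bound
exactly when $\alpha=o(\log d)$. From size three on, two sign changes allow as many
positive eigenvalues as $d$ sign changes do, up to a constant factor.

We also consider the polynomial counterpart of the nearly definite pencils
of~\cite{NN}. Suppose that the coefficients are invertible and have only one
negative eigenvalue among them all. A pencil of this kind has exactly one positive
eigenvalue. For even $d\ge2$, we show in Theorem~\ref{thm:nearly} that the maximum
is exactly $(n-1)d+2$.

Our lower bounds for $Z$ come from Laurent series with identically zero determinant,
which we truncate and then correct by interpolation. The upper bound for $n=2$ uses
Jensen's formula, as is customary for scalar polynomials with restricted
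coefficients; see Borwein, Erd\'elyi and K\'os~\cite{BEK}. Here the sizes of the
coefficients are unrestricted, so the main task is to bound $|\det P|$ from below.
For this we exploit the classical fact that the determinant is a Lorentzian
quadratic form on $2\times2$ Hermitian matrices.

The paper is organized as follows. Section~\ref{sec:revisited} treats $\alpha\le1$
and gives a counterexample to \eqref{eq:conj} that can be checked directly. In
Section~\ref{sec:main} we state the main theorem and prove it for $n\ge3$.
Section~\ref{sec:two} deals with $n=2$, and Section~\ref{sec:nearly} with nearly
definite coefficients. Throughout, $\|\cdot\|$ is the spectral norm, $\succeq$ is
the Loewner order, and $C$ denotes positive absolute constants that may change from
line to line.

\section{Descartes' rule of signs revisited}\label{sec:revisited}

Let $P$ have definite coefficients. If $\alpha(P)=0$, then $P(z)$ is definite for
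$z>0$, so $n_+(P)=0$. If $\alpha(P)=1$, choose a half-integer $c$ that separates the
exponents of the two signs. Then $e^{-ct}P(e^t)$ has a definite derivative for all
real $t$, and it is definite with opposite signs as $t\to\pm\infty$. Each of its $n$
analytic eigenvalue curves therefore has exactly one zero, which is simple, and
$n_+(P)=n$. Hence \eqref{eq:conj} holds when $\alpha(P)\le1$.

For two sign changes, consider first the polynomial with semidefinite coefficients
\begin{equation}\label{eq:example}
P(z)=\begin{bmatrix}0&0\\0&1\end{bmatrix}
-z\begin{bmatrix}1&-1\\-1&1\end{bmatrix}
+\big(5z^2+60z^{21}+1200z^{401}\big)\begin{bmatrix}1&0\\0&0\end{bmatrix}.
\end{equation}
Its determinant is $z(\varphi(z)-1)$, where
$\varphi(z)=(1-z)(5z+60z^{20}+1200z^{400})$. To two decimal places,
\[
\begin{array}{c|ccccccc}
z&0.1&0.5&0.8&0.95&0.99&0.9975&1\\\hline
\varphi(z)&0.45&1.25&0.94&1.31&0.76&1.26&0
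\end{array}
\]
so $\det P$ alternates in sign at these seven points. Subtract $\varepsilon I$ from
the coefficient of $z$, and add $\varepsilon I$ to the other four nonzero
coefficients. For small $\varepsilon>0$ the alternation persists. We obtain a
polynomial with definite coefficients and at least six positive eigenvalues, whereas
$n\alpha=4$.

In this example each term $z^k(1-z)$ contributes one bump to $\varphi$, and we keep
the bumps apart by letting the exponents grow geometrically. To obtain a number of
eigenvalues proportional to the degree we use a different mechanism.

\section{Bounds for polynomials with definite coefficients}\label{sec:main}

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,C_0>0$ such that, for all integers
$2\le\alpha\le d$,
\begin{align}
c_0\,d\min\Big\{1,\frac{\alpha}{\log d}\Big\}
&\le Z(2,d,\alpha)\le C_0\,d\min\Big\{1,\frac{\alpha}{\log d}\Big\},\label{eq:main2}\\
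c_0\,nd&\le Z(n,d,\alpha)\le nd\qquad(n\ge3).\label{eq:main3}
\end{align}
The lower bounds hold even if the coefficients must be real symmetric and only
distinct eigenvalues are counted. In \eqref{eq:main3} one can use a polynomial of
degree $2\lfloor d/2\rfloor$ whose middle coefficient is negative definite and whose
other coefficients are all positive definite.
\end{theorem}

\begin{remark}
Since the lower bounds count distinct eigenvalues, the theorem is equally valid for
geometric multiplicities. By Sylvester's law, any coefficients with the signs
described in its last sentence can be turned into such an example by independent
congruences. We have not optimized the constants, and the value of $c_0$ given by
the proof is small.
\end{remark}

For the lower bounds we put $m=\lfloor d/2\rfloor$, construct Laurent polynomials
with exponents in $[-m,m]$, and multiply them by $z^m$. We may assume that $m$
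exceeds any given absolute constant. Indeed,
\begin{equation}\label{eq:scalar}
p(z)=\sum_{0<|k|\le m}z^k-(2m+1)
\end{equation}
has two distinct positive roots, because $p(1)<0$. For generic $r_j>0$, the matrix
$\diag(p(r_1z),\dots,p(r_nz))$ thus has $2n$ distinct positive eigenvalues, which is
enough when $m$ is bounded.

\subsection{From singular series to positive eigenvalues}

The next lemma says that a Laurent polynomial which is exponentially close to a
singular matrix function near $z=1$ can be given many positive eigenvalues without
changing the signs of its coefficients.

\begin{lemma}\label{lem:interp}
Let $0<s\le1$ and $\kappa>0$. Let $F(z)=\sum_{|k|\le m}F_kz^k$ have real symmetric
coefficients with
\[
\sigma_kF_k\succeq e^{-\kappa s|k|}I,\qquad\sigma_k\in\{-1,1\}.
\]
Suppose that $S(e^t)$ is analytic in a neighbourhood of the disc $|t|\le s$, is real
symmetric for real $t$, has identically zero determinant, and satisfies
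\[
\|F(e^t)-S(e^t)\|\le e^{-sm}\qquad(|t|\le s).
\]
Let $N=\lfloor sm/(\kappa+3)\rfloor$, and let $t_1,\dots,t_N\in[-s/7,s/7]$ be
distinct. Then there is a real symmetric
$\widehat F(z)=\sum_{|k|\le m}\widehat F_kz^k$ with $\sigma_k\widehat F_k\succ0$ for
all $k$ and $\det\widehat F(e^{t_j})=0$ for all $j$.
\end{lemma}

\begin{proof}
Let $q=\lfloor1/s\rfloor$, so that $1/2<qs\le1$, and put $\zeta=e^{qt}$. The map
$t=q^{-1}\log\zeta$ sends the disc $|\zeta-1|\le1/3$ into $|t|<s$. Hence
$R(\zeta)=S(e^t)-F(e^t)$ is analytic on that disc, with norm at most $e^{-sm}$. The
nodes $\zeta_j=e^{qt_j}$ satisfy $|\zeta_j-1|<1/6$. Consider the Newton interpolant
\[
U(\zeta)=\sum_{j=0}^{N-1}R[\zeta_1,\dots,\zeta_{j+1}]\prod_{i\le j}(\zeta-\zeta_i),
\]
which has real symmetric coefficients. By Cauchy's formula on $|\zeta-1|=1/3$, the
$j$th divided difference has norm at most $2\cdot6^je^{-sm}$. The absolute values of
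the coefficients of the $j$th product sum to at most $(13/6)^j$. So every
coefficient of $U$ has norm less than $13^Ne^{-sm}\le e^{-\kappa N}$.

Set $\widehat F(z)=F(z)+U(z^q)$. This changes only coefficients with
$0\le k<N/s\le m$, and for these $e^{-\kappa sk}>e^{-\kappa N}$. Hence
$\sigma_k\widehat F_k\succ0$. Finally, $\widehat F(e^{t_j})=S(e^{t_j})$ is singular.
\end{proof}

\subsection{Size three and larger}

A nonzero polynomial with definite coefficients is always regular, since its leading
coefficient is invertible. A two-sided series has no leading coefficient, and it can
be singular.

\begin{proposition}\label{prop:series}
There are $\rho\in(1/2,1)$ and real symmetric $3\times3$ matrices $S_k$, $k\in\Z$,
with
\[
S_0\preceq-I,\qquad S_k\succeq2^{-|k|}I\quad(k\ne0),\qquad\|S_k\|\le C\rho^{|k|},
\]
such that $S(z)=\sum_kS_kz^k$ is singular at every point of the annulus
$\rho<|z|<1/\rho$.
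\end{proposition}

\begin{proof}
Let $D_\rho(z)=\sum_{k\in\Z}\rho^{|k|}z^k$ and
\[
a(z)=\begin{bmatrix}1\\z-1\\0\end{bmatrix},\qquad
b(z)=\begin{bmatrix}z+z^{-1}\\0\\1\end{bmatrix},\qquad
R=\tfrac32\,aa^T+\tfrac34\,(b-2a)(b-2a)^T .
\]
Both $R$ and $bb^T$ have exponents in $[-2,2]$, and $R(1)=\diag(3/2,0,3/4)$. Define
\[
S=D_\rho R-bb^T+\varepsilon E,\qquad E=z^{-1}D_{1/2}\,aa^T .
\]
The columns of $S(z)$ lie in the span of $a(z)$ and $b(z)$, so $\det S\equiv0$. We
now choose $\varepsilon>0$ and then $\rho$.

The coefficients of $E$ are
\[
E_k=2^{-k-1}a(2)a(2)^T\quad(k\ge1),\qquad
E_k=2^{k+1}a(\tfrac12)a(\tfrac12)^T\quad(k\le-1).
\]
Thus the $(2,2)$ entry of $E_k$ is positive for $k\ne0$. The $(2,2)$ entry of $E_0$
is $\frac12-2+\frac12=-1$.

Let $|k|\le2$. As $\rho\to1$, the coefficient $S_k$ tends to
$R(1)-(bb^T)_k+\varepsilon E_k$. The second row and column of $R(1)-(bb^T)_k$ are
zero. Its remaining $2\times2$ block is
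\[
\begin{bmatrix}-1/2&0\\0&-1/4\end{bmatrix}\ (k=0),\qquad
\begin{bmatrix}3/2&-1\\-1&3/4\end{bmatrix}\ (k=\pm1),\qquad
\begin{bmatrix}1/2&0\\0&3/4\end{bmatrix}\ (k=\pm2).
\]
The first block is negative definite and the others are positive definite. After
adding $\varepsilon E_k$, the Schur complement of this block is
$\varepsilon(E_k)_{22}+O(\varepsilon^2)$, which has the same sign as the block. Fix
$\varepsilon$ so small that the five limits are definite with these signs. Then fix
$\rho\in(1/2,1)$ so close to $1$ that the same is true of $S_{-2},\dots,S_2$.

For $k\ge3$,
\[
S_k=\rho^kR(1/\rho)+\varepsilon E_k
\succeq2^{-k}\Big(R(1/\rho)+\tfrac\varepsilon2\,a(2)a(2)^T\Big).
\]
The matrix in parentheses is positive definite, because $a(1/\rho)$, $a(2)$ and
$(b-2a)(1/\rho)$ are linearly independent. For $k\le-3$ the same argument applies
with the points $\rho$ and $1/2$. Multiplying $S$ by a large constant completes the
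proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $n\ge3$]
Take $S$ from Proposition~\ref{prop:series}, and let $F$ be its truncation to
$|k|\le m$. Put $s=\frac13\log(1/\rho)$ and $\kappa=(\log2)/s$; both are absolute
constants. For $|t|\le s$ and large $m$,
\[
\|F(e^t)-S(e^t)\|\le Ce^{-2sm}\le e^{-sm}.
\]
Lemma~\ref{lem:interp} gives a $3\times3$ Laurent polynomial with the required signs
and with $N=\lfloor sm/(\kappa+3)\rfloor$ prescribed positive eigenvalues. Take the
direct sum of $\lfloor n/3\rfloor$ such polynomials, built on disjoint sets of
nodes, and of at most two copies of \eqref{eq:scalar}. It has at least
$\lfloor n/3\rfloor N$ distinct positive eigenvalues, which proves \eqref{eq:main3}.
\end{proof}

\section{Polynomials of size two}\label{sec:two}

\subsection{The lower bound}

For any scalar Laurent series $w(z)=\sum_kw_kz^k$, the matrix function
\begin{equation}\label{eq:hankel}
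S(z)=w(z)\begin{bmatrix}z^{-1}&1\\1&z\end{bmatrix}=\sum_kS_kz^k,\qquad
S_k=\begin{bmatrix}w_{k+1}&w_k\\w_k&w_{k-1}\end{bmatrix},
\end{equation}
is singular. If the $w_k$ are positive, then $S_k\succ0$ wherever $\log w_k$ is
strictly convex. For $w_k$ to decay in both directions, $\log w_k$ must also have
concave corners, and there $S_k$ is indefinite. We will make these coefficients
negative definite by a correction that is exponentially small near $z=1$. Each
corner costs two sign changes, and it will change the slope of $\log w_k$ by an
amount of order $1/\log m$.

Let $m$ be large, and set
\[
\theta=250^{-2},\qquad\delta=\frac{\theta^2}{36\log m}.
\]
Let $M$ be the largest odd integer not exceeding
$\min\{\alpha/2,\theta/(32\delta)\}$, and put $s=M\delta$ and
$L=\lfloor m/(2M)\rfloor$. Then $M=O(\log m)$ and
\begin{equation}\label{eq:params}
\min\Big\{\frac{\alpha\delta}{6},\frac{\theta}{96}\Big\}\le s\le\frac{\theta}{32},
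\qquad\frac m4\le LM\le\frac m2,\qquad
sm\ge\delta L\ge\frac{m}{C\log^2m}.
\end{equation}
All thresholds on $m$ below are absolute. The correction is built from the following
scalar function.

\begin{lemma}\label{lem:filter}
For large $m$ there are real numbers $\gamma_j$, $j\in\Z$, with
\[
\gamma_0\ge\tfrac23,\qquad
|\gamma_j|\le\tfrac1{250}\,e^{-4\delta|j|-\delta j^2/L}\quad(j\ne0),
\]
such that $\Gamma(t)=\sum_j\gamma_je^{jt}$ satisfies $|\Gamma(t)|\le e^{-sm}$ for all
complex $t$ with $|t|\le2s$.
\end{lemma}

\begin{proof}
Consider the even, entire, $2\pi$-periodic function
\[
\phi(y)=\exp\Big(-\exp\frac{\cos y-\cos\theta}{6\delta}\Big)=\sum_j\phi_je^{ijy}.
\]
The $\phi_j$ are real. If $|\im y|\le8\delta$, then $|\im\cos y|\le9\delta$. Since
$9/6<\pi/2$, the inner exponential has positive real part, and $|\phi(y)|\le1$.
Hence $|\phi_j|\le e^{-8\delta|j|}$.

On the real line $0<\phi<1$, and $\phi\to1$ uniformly on $2\theta\le|y|\le\pi$ as
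$m\to\infty$. So the mean of $1-\phi$ is at most $\theta$ for large $m$. This gives
$\phi_0\ge1-\theta$, and $|\phi_j|\le\theta$ for $j\ne0$. The geometric mean of the
two bounds yields $|\phi_j|\le\frac1{250}e^{-4\delta|j|}$ for $j\ne0$. Moreover, for
real $y$ with $|y|\le\theta/2$ we have $\cos y-\cos\theta\ge\theta^2/3$, so
$\phi(y)\le e^{-m^2}$.

Put $K=L/\delta$ and $\gamma_j=\phi_je^{-j^2/K}$. Then
\[
\Gamma(t)=\sqrt{\frac K{4\pi}}\int_\R\phi(y)\,e^{-K(y+it)^2/4}\,dy .
\]
Let $|t|\le2s$, and split the integral according to whether $|y-\im t|\le\theta/4$.
The Gaussian tail bound gives
\[
|\Gamma(t)|\le e^{Ks^2}\big(e^{-m^2}+2e^{-K\theta^2/64}\big).
\]
Since $K=LM/s$, it follows from \eqref{eq:params} that $Ks^2\le sm/2$ and
$K\theta^2/64\ge4sm$. The claim follows.
\end{proof}

\begin{proof}[Proof of the lower bound in \eqref{eq:main2}]
\emph{The singular series.} Call the $M$ integers $iL$, $|i|\le(M-1)/2$, the
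\emph{corners}. They lie in $[-m/4,m/4]$, and sums over $c$ will range over them.
Let $\sigma_k=-1$ if $k$ is a corner, and $\sigma_k=1$ otherwise. This sequence has
$2M\le\alpha$ sign changes. Define
\[
Q(k)=\delta\sum_c\big(|k-c|-|c|\big),\qquad
\tau(k)=-\delta\sum_c\sign(k-c),\qquad
\Delta(k)=\min_c|k-c|,
\]
where $\sign0=0$. Let $S$ be given by \eqref{eq:hankel} with
\[
w_k=u_k+\tilde u_k,\qquad u_k=e^{-Q(k)},\qquad\tilde u_k=u_ke^{-\delta\Delta(k)}.
\]
We have $|\tau(k)|\le s$. Since the set of corners is symmetric and contains $0$,
\begin{equation}\label{eq:usize}
e^{-2s|k|}\le\tilde u_k\le u_k\le\min\{1,e^{-s(|k|-m/4)}\}.
\end{equation}
In particular, $S(e^t)$ is analytic for $|\re t|<s$. Write
\[
V(\lambda)=v(\lambda)v(\lambda)^T,\qquad v(\lambda)=(e^{\lambda/2},e^{-\lambda/2})^T .
\]

Suppose that $k$ is not a corner, and let $\tau=\tau(k)$. Then
$u_{k\pm1}=u_ke^{\pm\tau}$. If $c$ is a corner nearest to $k$ and
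$\tau'=\tau-\delta\sign(k-c)$, then $\tilde u_{k\pm1}\ge\tilde u_ke^{\pm\tau'}$.
Consequently $S_k\succeq\tilde u_k(V(\tau)+V(\tau'))$. For $|\lambda|\le1$ we have
\[
v(\lambda)=
\frac{\sinh\frac{\tau'-\lambda}2}{\sinh\frac{\tau'-\tau}2}\,v(\tau)
+\frac{\sinh\frac{\lambda-\tau}2}{\sinh\frac{\tau'-\tau}2}\,v(\tau'),
\]
and both scalar factors are at most $1.2(1+|\lambda-\tau|/\delta)$ in modulus. By
the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:margin}
\tilde u_kV(\lambda)\preceq3\Big(1+\frac{|\lambda-\tau(k)|}{\delta}\Big)^2S_k .
\end{equation}
As $V(1)+V(-1)\succeq I$, this implies
\begin{equation}\label{eq:iso}
S_k\succeq\frac{\delta^2}{54}\,\tilde u_kI .
\end{equation}

If $k$ is a corner, then $w_k=2u_k$ and
$w_{k\pm1}=u_ke^{\pm\tau(k)}(e^{-\delta}+e^{-2\delta})$. Therefore
\begin{equation}\label{eq:corner}
S_k\preceq2u_kV(\tau(k))-\delta u_kI .
\end{equation}

\emph{The correction.} Define $G(z)=\sum_kG_kz^k$ by
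\begin{equation}\label{eq:G}
G_k=3\sum_cu_c\,\gamma_{k-c}\,e^{\tau(c)(k-c)}\,V(\tau(c)).
\end{equation}
Equivalently, $G(e^t)=3\sum_cu_ce^{ct}\,\Gamma(t+\tau(c))V(\tau(c))$. For a corner
$c$ and $k=c+j$,
\[
Q(k)-Q(c)+\tau(c)j\le\delta|j|+2\delta\sum_{l\ge1}\max\{|j|-lL,0\}
\le\delta|j|+\frac{\delta j^2}{L},
\]
and $\Delta(k)\le|j|$. So Lemma~\ref{lem:filter} gives
\begin{equation}\label{eq:term}
3u_c|\gamma_j|e^{\tau(c)j}\le\tfrac3{250}\,\tilde u_ke^{-2\delta|j|}\qquad(j\ne0).
\end{equation}

Suppose that $k$ is not a corner. We have $|\tau(c)-\tau(k)|\le\delta(1+2|j|/L)$ and
$\delta L\ge2$. Hence \eqref{eq:margin} yields
\[
\tilde u_kV(\tau(c))\preceq12(1+|j|/L)^2S_k\preceq12e^{\delta|j|}S_k .
\]
Together with \eqref{eq:term} and $\sum_ce^{-\delta|k-c|}\le3$, this shows that
\begin{equation}\label{eq:half}
-\tfrac12S_k\preceq G_k\preceq\tfrac12S_k .
\end{equation}

If $k$ is a corner, the term $c=k$ in \eqref{eq:G} is at least $2u_kV(\tau(k))$. By
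\eqref{eq:term} and \eqref{eq:params}, the other terms have total norm at most
$u_ke^{-2\delta L}\le\delta u_k/2$. So \eqref{eq:corner} gives
$S_k-G_k\preceq-\delta u_kI/2$. Combining this with \eqref{eq:usize}, \eqref{eq:iso}
and \eqref{eq:half}, we obtain
\[
\sigma_k(S_k-G_k)\succeq\frac{\delta^2}{108}\,e^{-2s|k|}I\qquad\text{for all }k\in\Z .
\]

\emph{The truncation.} Let $F(z)=\sum_{|k|\le m}(S_k-G_k)z^k$. For $|t|\le s/4$, we
deduce from \eqref{eq:usize}, \eqref{eq:half} and Lemma~\ref{lem:filter} that
\[
\|F(e^t)-S(e^t)\|
\le\tfrac32\sum_{|k|>m}\|S_k\|e^{s|k|/4}+\|G(e^t)\|
\le Cs^{-1}e^{-sm/2}+CMe^{-15sm/16}.
\]
By \eqref{eq:params}, the right-hand side is at most $(\delta^2/108)e^{-sm/4}$ for
large $m$. We may therefore apply Lemma~\ref{lem:interp} to $108\delta^{-2}F$ and
$108\delta^{-2}S$, with $s/4$ in place of $s$ and $\kappa=8$. It produces
$\lfloor sm/44\rfloor$ distinct positive eigenvalues. The lower bound on $s$ in
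\eqref{eq:params} completes the proof.
\end{proof}

\subsection{The upper bound}

In view of the trivial bound $2d$, we may assume in this subsection that
$\alpha\le\log d$ and that $d$ exceeds a large absolute constant. Let $P$ be
$2\times2$ with definite coefficients and $\alpha(P)\le\alpha$. Write
$A_k=\sigma_kB_k$ with $B_k\succeq0$, where the sequence $\sigma_k\in\{-1,1\}$ has at
most $\alpha$ sign changes. We say that the half-integer $c$ is a \emph{sign change}
if $\sigma_{c-1/2}\ne\sigma_{c+1/2}$. For $t\in\C$ and $x\in\R$, let
\[
F(t)=\sum_k\sigma_kB_ke^{kt},\qquad H(x)=\sum_kB_ke^{kx}\succ0,\qquad
f=\det F,\qquad h=\det H .
\]
We have to count the real zeros of $f$. The Cauchy--Schwarz inequality shows that
$H(x)^{-1/2}F(x+iy)H(x)^{-1/2}$ is a contraction, so
\begin{equation}\label{eq:major}
|f(t)|\le h(\re t).
\end{equation}

On $2\times2$ matrices, consider the symmetric complex bilinear form
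$\langle X,Y\rangle=\frac12\tr(X\adj Y)$, for which $\langle X,X\rangle=\det X$. On
Hermitian matrices it is real, with one positive and three negative squares, and it
is nonnegative on pairs of positive semidefinite matrices. Thus
\begin{equation}\label{eq:h}
h(x)=\sum_{k,l}\langle B_k,B_l\rangle e^{(k+l)x}
\end{equation}
has nonnegative coefficients, and $\log h$ is convex with derivative in $[0,2d]$.

Our aim is to find, near every real interval of length about $\alpha/\log d$, a point
at which \eqref{eq:major} is not too far from an equality. We first locate the
zeros. For a half-integer $c$, let $H_{<c}$ and $H_{>c}$ be the parts of the sum $H$
with $k<c$ and $k>c$. Denote the eigenvalues of $H(x)^{-1}H_{<c}(x)$ by
\[
0\le\mu_1(c,x)\le\mu_2(c,x)\le1 .
\]
Put $\eta=1/(4(\alpha+1)^4)$ and
$E(c,i)=\{x\in\R:\eta\le\mu_i(c,x)\le1-\eta\}$. Let $E$ be the union of the at most
$2\alpha$ sets $E(c,i)$ for which $c$ is a sign change.

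\begin{lemma}\label{lem:local}
Each nonempty $E(c,i)$ is a closed interval of length at most $2\log(1/\eta)$. If
$x\in\R\setminus E$, then $|f(x)|\ge h(x)/2$.
\end{lemma}

\begin{proof}
The exponents in $H_{>c}$ exceed those in $H_{<c}$ by at least $1$. So every Rayleigh
quotient $r(x)=\xi^*H_{<c}(x)\xi/\xi^*H(x)\xi$ satisfies
\[
r(x+u)\le\frac{r(x)}{r(x)+(1-r(x))e^u}\qquad(u\ge0).
\]
The right-hand side is increasing in $r(x)$. By the minmax theorem, the continuous
functions $\mu_i(c,\cdot)$ satisfy the same inequality. Thus $\mu_i$ is
nonincreasing, and $\log(\mu_i/(1-\mu_i))$ decreases at rate at least $1$ where it is
finite. This proves the first claim.

Now let $x\notin E$. After a congruence, $H(x)=I$. Cutting the sum $H(x)$ at the sign
changes gives at most $\alpha+1$ matrices $X_j\succeq0$ with $\sum_jX_j=I$ and
$F(x)=\pm\sum_j(-1)^jX_j$. If $i<j$, there is a sign change $c$ such that
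$X_i\preceq Y$ and $X_j\preceq I-Y$, where $Y=H_{<c}(x)$. Hence
$X_i=Y^{1/2}UY^{1/2}$ and $X_j=(I-Y)^{1/2}U'(I-Y)^{1/2}$ for some contractions $U$
and $U'$, and
\[
\|X_iX_j\|\le\|Y^{1/2}(I-Y)^{1/2}\|\le\sqrt\eta .
\]
Therefore $I-F(x)^2=2\sum_{i+j\text{ odd}}X_iX_j$ has norm at most
$(\alpha+1)^2\sqrt\eta=1/2$, and $|f(x)|\ge1/2$.
\end{proof}

The next lemma is a quantitative form of the device behind Descartes' rule, in which
an operator removes one sign change at a time.

\begin{lemma}\label{lem:scalar}
Let $p(x)=\sum_{k=0}^Dp_ke^{kx}$, $D\ge1$, have real coefficients with at most
$\beta$ sign changes, and let $0<\lambda\le1/D$. For every real $x$,
\[
\max_{0\le j\le\beta}|p(x+j\lambda)|\ge(\lambda/8)^\beta\sum_k|p_k|e^{kx}.
\]
\end{lemma}

\begin{proof}
We may assume that there are exactly $\beta$ sign changes, located at half-integers
$c_i\in(0,D)$. Let $q(X)=\prod_i(X-e^{\lambda c_i})=\sum_jq_jX^j$. Then
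\[
\sum_jq_j\,p(x+j\lambda)=\sum_kq(e^{\lambda k})\,p_ke^{kx}.
\]
All nonzero terms on the right have the same sign. It remains to note that
$|q(e^{\lambda k})|\ge(\lambda/2)^\beta$ and $\sum_j|q_j|\le4^\beta$.
\end{proof}

We now use the Lorentzian structure to bound $|f|$ from below at a point that may be
far from the real axis.

\begin{lemma}\label{lem:circle}
For every real $x_0$ there is $t$ with $x_0\le\re t\le x_0+1/d$ and $|\im t|\le\pi$
such that $|f(t)|\ge e^{-C\log^2d}\,h(x_0)$.
\end{lemma}

\begin{proof}
We claim that every complex $2\times2$ matrix $W=X+iY$, with $X$ and $Y$ Hermitian,
satisfies
\begin{equation}\label{eq:lorentz}
\langle W,W^*\rangle=\det X+\det Y\le|\det W|.
\end{equation}
This is clear unless $\det X>0$ or $\det Y>0$. In that case the signature of the form
gives the reverse Cauchy--Schwarz inequality $\langle X,Y\rangle^2\ge\det X\det Y$,
and so
\[
|\det W|^2=(\det X-\det Y)^2+4\langle X,Y\rangle^2\ge(\det X+\det Y)^2 .
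\]

For real $x$ and $y$, expand
\[
\langle F(x+iy),F(x+iy)^*\rangle=\sum_{|j|\le d}D_j(x)e^{ijy},\qquad
D_j(x)=\sum_{k-l=j}\sigma_k\sigma_l\langle B_k,B_l\rangle e^{(k+l)x}.
\]
Let $f^\sharp(x)=\max_{|y|\le\pi}|f(x+iy)|$. By \eqref{eq:lorentz}, the trigonometric
polynomial $f^\sharp(x)-\sum_jD_j(x)e^{ijy}$ is nonnegative. Its Fourier coefficients
are thus bounded in modulus by its mean $f^\sharp(x)-D_0(x)$. Since $D_0(x)\ge0$, we
get $|D_j(x)|\le f^\sharp(x)$ for all $j$.

By \eqref{eq:h}, there is $j$ for which the absolute values of the terms of
$D_j(x_0)$ sum to at least $h(x_0)/(2d+1)$. The sequence
$l\mapsto\sigma_{l+j}\sigma_l$ has at most $2\alpha$ sign changes. Apply
Lemma~\ref{lem:scalar} to $D_j$, with $D=2d$, $\beta=2\alpha$ and
$\lambda=1/(2\alpha d)$. It gives $x\in[x_0,x_0+1/d]$ with
\[
f^\sharp(x)\ge|D_j(x)|\ge\frac{(16\alpha d)^{-2\alpha}}{2d+1}\,h(x_0).
\]
Since $\alpha\le\log d$, the lemma follows.
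\end{proof}

From now on, let
\[
T=d^{1/8},\qquad\ell=\frac{72}{\log d}.
\]
If the low and the high exponents act in nearly complementary directions, then $F$ is
nearly diagonal, and a lower bound is available on the real axis itself.

\begin{lemma}\label{lem:split}
Suppose that $\mu_1(c,y)\le e^{-T}$ and $\mu_2(c,y)\ge1-e^{-T}$ for some half-integer
$c$ and some real $y$. Then $|f(x)|\ge e^{-T}h(x)$ for some $x\in[y,y+1/d]$.
\end{lemma}

\begin{proof}
After a constant congruence, $H(y)=I$ and $H_{<c}(y)=\diag(\mu_1,\mu_2)$. Applying
the Cauchy--Schwarz inequality separately for $k<c$ and $k>c$, we find
\[
\sum_k|(B_k)_{12}|e^{ky}\le\sqrt{\mu_1\mu_2}+\sqrt{(1-\mu_1)(1-\mu_2)}\le2e^{-T/2}.
\]
On $[y,y+1/d]$ we therefore have $I\preceq H\preceq eI$, $|F_{12}|\le2e^{1-T/2}$ and
$|F_{11}'|\le3d$.

The coefficients of $F_{11}$, and those of $F_{22}$, have at most $\alpha$ sign
changes. Lemma~\ref{lem:scalar} with $\lambda=1/(2\alpha d)$ gives
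$x'\in[y,y+1/(2d)]$ with $|F_{11}(x')|\ge\varepsilon$, where
$\varepsilon=(16\alpha d)^{-\alpha}$. Then $|F_{11}|\ge\varepsilon/2$ on
$[x',x'+\varepsilon/(6d)]$. The same lemma, with $\lambda=\varepsilon/(6\alpha d)$,
gives a point $x$ of this last interval with
$|F_{22}(x)|\ge(\varepsilon/(48\alpha d))^\alpha$. Hence
\[
|f(x)|\ge e^{-C\log^3d}-4e^{2-T}\ge e^{2-T}\ge e^{-T}h(x).\qedhere
\]
\end{proof}

The key step is a dichotomy. Either Lemma~\ref{lem:split} applies, or $\log h$ is
nearly affine on an interval of length $\ell$. In the second case the bound of
Lemma~\ref{lem:circle} can be carried back to the real axis.

\begin{proposition}\label{prop:point}
For every closed real interval $J$ of length $6\alpha\ell$, there is $t\in\C$ at
distance at most $\ell$ from $J$ such that $|f(t)|\ge e^{-\sqrt d}\,h(\re t)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:local} we may assume that $J\subseteq E$. Then $J$ has a
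subinterval $[x_1,x_2]$ of length $3\ell$ that lies in a single $E(c,i)$, where
$0<c<d$. Put $y_1=x_1+\ell$, $y_2=x_2-\ell$ and $w=\lceil2T/\ell\rceil$, so that
$2T\le w\ell\le3T$. We may also assume that the hypothesis of Lemma~\ref{lem:split}
fails at $y_1$ and at $y_2$ for every half-integer, since otherwise we are done.

As $\mu_2(c,x_2)\ge\eta$, there is $\xi\ne0$ with
$\xi^*H(x_2)\xi\le\eta^{-1}\xi^*H_{<c}(x_2)\xi$. Then
\[
\xi^*H_{>c+w}(y_2)\xi\le e^{-(c+w)\ell}\,\xi^*H(x_2)\xi
\le\eta^{-1}e^{-w\ell}\,\xi^*H_{<c}(y_2)\xi\le e^{-T}\xi^*H(y_2)\xi .
\]
Thus $\mu_2(c+w,y_2)\ge1-e^{-T}$, and so $\mu_1(c+w,y_2)>e^{-T}$ by our assumption.
For $x\in[y_1,y_2]$ this gives
\[
H(y_2)\preceq e^TH_{<c+w}(y_2)\preceq e^Te^{(c+w)(y_2-x)}H(x)
\preceq e^{4T}e^{c(y_2-x)}H(x).
\]
Symmetrically, $\mu_1(c,x_1)\le1-\eta$ implies $\mu_1(c-w,y_1)\le e^{-T}$. Hence
$\mu_2(c-w,y_1)<1-e^{-T}$, and
\[
H(y_1)\preceq e^TH_{>c-w}(y_1)\preceq e^{4T}e^{c(y_1-x)}H(x).
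\]
The convex function $e^{-2cx}h(x)$ attains its maximum $h_*$ over $[y_1,y_2]$ at an
endpoint. Taking determinants, we conclude that
\begin{equation}\label{eq:flat}
e^{-8T}h_*\le e^{-2cx}h(x)\le h_*\qquad(y_1\le x\le y_2).
\end{equation}

Let $g(t)=e^{-2ct}f(t)/h_*$ and $x_0=(y_1+y_2)/2$. By \eqref{eq:major} and
\eqref{eq:flat}, $|g|\le1$ on the strip $|\re t-x_0|\le\ell/2$. For $j\in\Z$, let
$g_j$ be the maximum of $|g|$ on the closed disc with centre $x_0+ij\ell/8$ and
radius $\ell/8$. Hadamard's three circles theorem, with radii $\ell/8$, $\ell/4$ and
$\ell/2$, gives $g_{j\pm1}\le g_j^{1/2}$.

The point provided by Lemma~\ref{lem:circle} lies in one of these discs, with
$|j|\le8\pi/\ell+1$. By \eqref{eq:flat}, $g_j\ge e^{-9T}$ for this $j$. Since
$2^{8\pi/\ell}\le d^{1/4}$,
\[
g_0\ge g_j^{\,2^{|j|}}\ge\exp(-18d^{3/8})\ge e^{-\sqrt d}.
\]
Take a point $t$ of the disc centred at $x_0$ with $|g(t)|=g_0$. By \eqref{eq:flat},
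$|f(t)|\ge g_0\,h(\re t)$.
\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{eq:main2}]
Let $\Lambda=6\alpha\ell$, and let $N_q$ be the number of zeros of $f$ in
$J_q=[q\Lambda,(q+1)\Lambda]$, for $q\in\Z$. By Lemma~\ref{lem:local}, the number of
indices $q$ with $N_q>0$ is at most
\[
2\alpha\Big(\frac{2\log(1/\eta)}{\Lambda}+2\Big)\le C\log^2d .
\]
For each of them, take $t_q$ from Proposition~\ref{prop:point} and let $x_q=\re t_q$.
The interval $J_q$ lies in the closed disc of radius $2\Lambda$ about $t_q$. Write
$\psi=\log h$. Jensen's formula on the disc of radius $4\Lambda$, together with
\eqref{eq:major}, gives
\begin{align*}
N_q\log2&\le\sqrt d+\frac1{2\pi}\int_0^{2\pi}
\big(\psi(x_q+4\Lambda\cos y)-\psi(x_q)\big)\,dy\\
&\le\sqrt d+4\Lambda\big(\psi'((q+6)\Lambda)-\psi'((q-5)\Lambda)\big).
\end{align*}
In the second line we subtracted the linear term $4\Lambda\psi'(x_q)\cos y$, which
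has mean zero, and used convexity. Since $\psi'$ is nondecreasing with values in
$[0,2d]$, summing over $q$ yields
\[
n_+(P)\log2\le C\sqrt d\,\log^2d+88\Lambda d\le C\,\frac{\alpha d}{\log d}.
\]
This completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Nearly definite coefficients}\label{sec:nearly}

We now allow one coefficient to be indefinite, by the smallest possible amount. For
even degree the maximum can then be found exactly.

\begin{theorem}\label{thm:nearly}
Let $n,d\ge2$. Suppose that one coefficient in \eqref{eq:P} has inertia $(n-1,0,1)$
and that all the others are positive definite. Then
\begin{equation}\label{eq:nearly}
n_+(P)\le(n-1)d+2 .
\end{equation}
If $d$ is even, equality holds for a real symmetric polynomial whose indefinite
coefficient is $A_1$ and whose positive eigenvalues are all simple.
\end{theorem}

\begin{remark}
As $n\to\infty$ with $d$ even, the proportion of positive eigenvalues in these
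examples tends to $1$. For $d=2$ all $2n$ eigenvalues are positive; this case is
closely related to Veseli\'c's work on vibrating systems with one-dimensional
damping~\cite{Ves}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:nearly}]
\emph{The bound.} Write the indefinite coefficient as $A_j=B-uu^*$ with $B\succ0$,
and let $P_+(z)=P(z)+z^juu^*$. Then
\begin{equation}\label{eq:rankone}
\det P(z)=\det P_+(z)-z^j\,u^*\adj P_+(z)\,u .
\end{equation}
The coefficients of $P_+$ are sums of positive semidefinite matrices of rank one. By
the Cauchy--Binet formula, $\det P_+$ has nonnegative coefficients. So the negative
coefficients of $\det P$ are confined to $(n-1)d+1$ consecutive positions, and
Theorem~\ref{thm:descartes} gives \eqref{eq:nearly}.

Now let $d$ be even. We first create an eigenvalue of high multiplicity at $0$, and
then split it. Let $\mathcal X_n$ be the set of real arrowhead polynomials of degree
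at most $d$,
\[
P=\begin{bmatrix}\lambda&v_2&\cdots&v_n\\v_2&R_2\\\vdots&&\ddots\\v_n&&&R_n\end{bmatrix},
\qquad v_i(0)=0,\quad R_i(0)>0 .
\]
It is an open subset of a real vector space. We have $\det P=fR_2\cdots R_n$, where
\[
f=\lambda-\sum_i\frac{v_i^2}{R_i}=\sum_{k\ge0}f_kz^k
\]
near $z=0$. Call $P$ \emph{admissible} if $A_1$ has inertia $(n-1,0,1)$ and
$A_k\succ0$ for $2\le k\le d$. This is an open condition. Let $N=(n-1)d+2$. We prove
the following claim by induction on $n$.

\smallskip
\noindent\emph{There is an admissible point of $\mathcal X_n$ at which the map
$P\mapsto(f_0,\dots,f_{N-1})$ vanishes and has a surjective derivative.}
\smallskip

\emph{The case $n=2$.} Take
\[
R_2=1-z+\varepsilon\sum_{1<k<d}z^k+z^d,\qquad v_2=z-\beta z^d .
\]
Write $1/R_2=\sum_kb_kz^k$, so that $b_k=1+O(\varepsilon)$ for $k<d$. Then
\[
\frac{v_2^2}{R_2}=\sum_{k=2}^db_{k-2}z^k+(b_{d-1}-2\beta)z^{d+1}+O(z^{d+2}).
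\]
Choose $\beta=b_{d-1}/2$ and $\lambda=\sum_{k=2}^db_{k-2}z^k$. Then
$f_0=\dots=f_{d+1}=0$. The derivative of $(f_0,\dots,f_{d+1})$ with respect to
$\beta$ and the $d+1$ coefficients of $\lambda$ is invertible. Moreover,
\[
A_1=\begin{bmatrix}0&1\\1&-1\end{bmatrix},\qquad
A_k=\begin{bmatrix}b_{k-2}&0\\0&\varepsilon\end{bmatrix}\ (1<k<d),\qquad
A_d=\begin{bmatrix}b_{d-2}&-\beta\\-\beta&1\end{bmatrix},
\]
so $P$ is admissible for small $\varepsilon>0$.

\emph{From $n$ to $n+1$.} Let $P_0\in\mathcal X_n$ be as in the claim. For a small
real polynomial $r$ of degree less than $d$, set
\[
R=(1+z)^d+r,\qquad v=z(1+z)^{d/2},\qquad g=\frac{v^2}R=\sum_kg_kz^k .
\]
At $r=0$ we have $g=z^2$, and the derivative of $g$ is the linear map
$r\mapsto-z^2r/(1+z)^d$. The Taylor coefficients of $r/(1+z)^d$ have the form
$(-1)^kq(k)$ for a polynomial $q$ of degree less than $d$. If $d$ consecutive ones
vanish, then $q=0$ and $r=0$. Hence $r\mapsto(g_N,\dots,g_{N+d-1})$ vanishes at $r=0$
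and has an invertible derivative there.

For $P$ near $P_0$ and a large real number $M$, border $P$ with
\[
R_{n+1}(z)=R(Mz),\qquad v_{n+1}(z)=M^{-(2N-1)/4}\,v(Mz).
\]
The coefficients $f_k$ are replaced by $\hat f_k=f_k-M^{k-N+1/2}g_k$. Consider the
map
\[
(P,r)\mapsto\Big((\hat f_k)_{k<N},\ (-M^{N-k-1/2}\hat f_k)_{N\le k<N+d}\Big).
\]
As $M\to\infty$, it converges in $C^1$ on a neighbourhood of $(P_0,0)$ to
\[
(P,r)\mapsto(f_0,\dots,f_{N-1},g_N,\dots,g_{N+d-1}).
\]
The limit vanishes at $(P_0,0)$ and has a surjective derivative there. By the
implicit function theorem, for large $M$ the original map has a zero with surjective
derivative, and this zero can be chosen to tend to $(P_0,0)$.

It remains to check admissibility. In the $k$th bordered coefficient the new diagonal
entry is positive. Its Schur complement differs from $A_k$ by $O(M^{k-N+1/2})$, which
tends to zero because $k\le d\le N-2$. So, for $k\ge1$, bordering adds one positive
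eigenvalue and otherwise preserves the inertia. This proves the claim.

\emph{Splitting the eigenvalue.} Let $P_0$ be as in the claim, and let $\omega$ be
its coefficient $f_N$. The coefficient of $z^N$ in $\det P_0$ is
$\omega\prod_iR_i(0)$. By \eqref{eq:rankone} with $j=1$, it equals the coefficient of
$z^N$ in $\det P_+$. Here $P_+$ has a positive semidefinite constant term, and its
other coefficients are at least $\varepsilon I$ for some $\varepsilon>0$. By the
Cauchy--Binet formula, the coefficients of $\det P_+$ dominate those of
$\varepsilon^n(z+\dots+z^d)^n$. Since $n\le N\le nd$, we get $\omega>0$.

Write $\prod_{j=1}^N(z-j)=\sum_k\pi_kz^k$. By surjectivity of the derivative, for
small $s>0$ there are admissible $P_s$, tending to $P_0$ as $s\to0$, with
$f_k=\omega\pi_ks^{N-k}$ for $k<N$. The corresponding functions $f$ are analytic and
uniformly bounded on a fixed disc about $0$. Therefore
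\[
s^{-N}f(sz)\longrightarrow\omega\prod_{j=1}^N(z-j)
\]
locally uniformly, and $P_s$ has $N$ distinct positive eigenvalues for small $s$. As
$N$ is even, $\lambda(0)=f_0=\omega N!\,s^N>0$, so the constant coefficient of $P_s$
is positive definite. Thus $P_s$ satisfies the hypotheses of the theorem, and by
\eqref{eq:nearly} its positive eigenvalues are simple.
\end{proof}

\begin{remark}
For odd $d\ge3$, adding $\varepsilon z^dI$ to an extremal example of degree $d-1$
gives at least $(n-1)(d-1)+2$ positive eigenvalues; we have not determined the exact
maximum in this case. We also leave open the best constants in
Theorem~\ref{thm:main}, and the least degree in which \eqref{eq:conj} fails.
By~\cite{CP} and \eqref{eq:example}, this degree lies between $4$ and $401$.
\end{remark}

\end{document}
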